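# Limits of Sparse Regression for Imputation in Gaussian Graphical Models

Claude

*Autonomous unpublished manuscript*

## Abstract

We study how well sparse regressions can impute a multivariate normal vector whose inverse covariance matrix is sparse and whose entries are missing independently with probability $q$. For condition number at most $\kappa$, we determine the exact worst-case exponential rate $\gamma(q,\kappa)$ at which the optimal regression coefficients decay with graph distance, in mean square. It improves on the classical Demko–Moss–Smith rate precisely when $q<1/2$. We deduce that, for graphs of degree at most $d$, the worst-case excess risk of the best imputation with $k$ predictors per entry decays polynomially in $k$, with exponent $(2\gamma+o(1))/\log d$ as $d\to\infty$.

When $p$ is at least a suitable power of $n$, the lower bound with $k=n$ also applies to Lasso regressions with the usual penalty levels, fitted on $n$ samples and used on a new one. Imputation from an estimated inverse covariance matrix attains $O(\log p/n)$ on the same models. Finally, without a bound on the condition number, we construct bounded-degree models where the conditional mean is almost exact, while every regression on at most $cp$ variables has normalized squared error at least $1-q-\varepsilon$.

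## 1 Introduction and Motivation

In the multivariate normal model, a missing entry is best imputed by its regression on the observed entries of the same sample. If the number of variables $p$ is much larger than the sample size $n$, these regressions have to be regularized. MissGLasso (Städler and Bühlmann, 2012) estimates a sparse inverse covariance matrix and derives all regressions from it. MissPALasso (Städler, Stekhoven and Bühlmann, 2014) fits a sparse regression for each missingness pattern. Its authors point out that the first kind of sparsity does not imply the second, and they suggest that the second explains the good empirical performance of their method.

We ask how far this idea can be taken. Suppose the inverse covariance matrix is sparse and an oracle supplies the best regression with $k$ predictors for every pattern. What is lost relative to the conditional mean? The answer limits every algorithm that produces such regressions.

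The closest earlier result is due to Demko, Moss and Smith (1984). Their polynomial approximation argument shows that, for any pattern, the regression coefficients decay at least like $\rho^r$ in the graph distance $r$, where $\rho=(\sqrt\kappa-1)/(\sqrt\kappa+1)$ and $\kappa$ is the condition number. Le Morvan et al. (2020) approximate pattern-wise regressions by Neumann series, again at a geometric rate determined by the spectrum. Neither rate involves the fraction of missing values, and neither result bounds the number of required predictors from below. In spatial statistics, the irrelevance of distant observations is known as screening (Stein, 2011). Error bounds for estimating a sparse inverse covariance matrix from incomplete data were given by Loh and Wainwright (2012) and Kolar and Xing (2012).

We assume that entries are missing independently with probability $q$, and prove three results.

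- **Decay.** The worst-case decay of the coefficients, in root mean square, is $e^{-\gamma r}$ up to subexponential factors, where
$$
\sinh\gamma=\frac{\sqrt\kappa}{(\kappa-1)\sqrt{q_*(1-q_*)}},\qquad q_*=\min(q,1/2). \tag{1}
$$
- **Sparsity.** For graphs of large degree $d$, the worst-case excess risk with $k$ predictors has exponent $(2\gamma+o(1))/\log d$. Thus sparse regression can have an arbitrarily slow polynomial rate, however small $q>0$ and $\kappa>1$ are.
- **Failure.** Without a bound on $\kappa$, a model of bounded degree can require a constant fraction of all $p$ variables as predictors.

Section 2 introduces notation. Section 3 states the results and their consequences for the Lasso. Section 4 proves the decay bound and derives the sparsity bounds, and Section 5 discusses the scope of the results. The two constructions are carried out in the Appendix.

## 2 Setup

Let $X\sim\mathcal N(0,\Sigma)$ in $\mathbb R^p$ and $\Omega=\Sigma^{-1}$. The graph of $\Omega$ joins $j\ne l$ if $\Omega_{jl}\neq0$, and $\operatorname{dist}$ denotes distance in this graph. For $\kappa>1$, let $\mathcal P(\kappa)$ be the class of symmetric matrices, of any dimension, with spectrum in $[\kappa^{-1/2},\kappa^{1/2}]$. Up to a scalar factor, these are the positive definite matrices with condition number at most $\kappa$. Let $\mathcal P(d,\kappa)$ be the subclass whose graphs have maximal degree at most $d$.

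**Missingness Patterns.** Throughout, each variable is missing with probability $q\in(0,1)$, independently of the others and of $X$. We write $m$ and $o$ for the sets of missing and observed variables, and $\mathbb E_j$ for expectation given $j\in m$. The regression of $X_j$ on $X_o$ has coefficient vector $\beta=\beta^{j,o}\in\mathbb R^p$, where
$$
\beta_o=-\Omega_{o,m}\Omega_{m,m}^{-1}e_j,\qquad \beta_m=0. \tag{2}
$$

**Imputation Rules and Their Risk.** A *rule* $b$ assigns to every pattern and every $j\in m$ a vector $b^{j,o}$ supported on $o$. Its risk is
$$
\mathcal R(b)=\frac1p\sum_{j=1}^p\frac{\mathbb E_j(X_j-X^Tb^{j,o})^2}{\Sigma_{jj}}.
$$
For standardized variables, this is the population version of the squared NRMSE used by Städler et al. (2014). Mean imputation has risk $1$. The smallest risk is $\mathcal R_*=\mathcal R(\beta)$, and $\mathcal E(b)=\mathcal R(b)-\mathcal R_*$ is the excess risk. For $\Omega\in\mathcal P(\kappa)$,
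$$
\kappa^{-1}\mathcal E(b)\le\frac1p\sum_j\mathbb E_j\|b^{j,o}-\beta^{j,o}\|^2\le\kappa\,\mathcal E(b). \tag{3}
$$

Let $\mathcal R_k$ be the smallest risk among rules whose vectors have at most $k$ nonzero entries, and put $\mathcal E_k=\mathcal R_k-\mathcal R_*$. The predictors may depend on $j$, on the pattern and on the true $\Sigma$. Regressions fitted on training data form a rule once we condition on these data. Hence lower bounds for rules apply to their risk on a new sample.

## 3 Sparse Inverse Covariance versus Sparse Regressions

### 3.1 Decay of the Regression Coefficients

Put
$$
\rho=e^{-\gamma_0}=\frac{\sqrt\kappa-1}{\sqrt\kappa+1},\qquad \tau=2\sqrt{q_*(1-q_*)}.
$$
Then (1) reads $\tau\sinh\gamma=\sinh\gamma_0$.

**Theorem 3.1.** *Let $q\in(0,1)$ and $\kappa>1$.*

*(a) There is $C=C(q,\kappa)$ such that, for all $\Omega\in\mathcal P(\kappa)$, all $j$ and all integers $r\ge1$,*
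$$
\mathbb E_j\sum_{l:\,\operatorname{dist}(j,l)>r}\beta_l^2\le Cr^2e^{-2\gamma r}.
$$

*(b) For every $\gamma'>\gamma$ there are $d$ and $c>0$ with the following property. For every $r\geq1$, some $\Omega\in\mathcal P(d,\kappa)$ makes the left side at least $ce^{-2\gamma' r}$ for every $j$.*

Part (a) needs no bound on the degree. For $q\ge1/2$ we have $\gamma=\gamma_0$, so a random pattern can be as bad as the worst one. For $q<1/2$ the decay is strictly faster. For instance, with $\kappa=100$ and 5% missing values, $e^{-2\gamma}\approx0.41$, whereas $\rho^2\approx0.67$.

### 3.2 The Best Sparse Imputation

**Theorem 3.2.** *Let $q\in(0,1)$ and $\kappa>1$.*

*(a) There is $C=C(q,\kappa)$ such that, for all $d,k\ge2$ and all $\Omega\in\mathcal P(d,\kappa)$,*
$$
\mathcal E_k\le C(\log k)^2\,k^{-2\gamma/\log d}.
$$

*(b) Let $\varepsilon>0$ and $d\ge d_0(q,\kappa,\varepsilon)$. There are $c,C>0$ such that, for all $k\ge2$ and $p\ge k^C$, some $\Omega\in\mathcal P(d,\kappa)$ of dimension $p$ satisfies*
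$$
\mathcal E_k\ge c\,k^{-(2\gamma+\varepsilon)/\log d}.
$$

Some lower bound on $d$ is needed in (b), as an elementary percolation argument shows.

**Proposition 3.1.** *If $q(d-1)<1$, then $\mathcal E_k\le Ce^{-ck}$ for every positive definite $\Omega$ of degree at most $d$, with $c,C>0$ depending only on $q$ and $d$. If $q(d-1)>1$, then $\sup_{\mathcal P(d,\kappa)}\mathcal E_k\ge k^{-C}$ for all $k\ge2$, with $C=C(q,d,\kappa)$.*

**Proof.** By (2), $\beta$ is supported on the neighbors of the connected component of $j$ in $m$. If $q(d-1)<1$, the size of this component is dominated by the total progeny of a subcritical branching process with bounded offspring, which has exponential tails. Use $\beta$ when it has at most $k$ nonzero entries, and $0$ otherwise.

If $q(d-1)>1$, let $A$ be the adjacency matrix of a $d$-regular graph of girth greater than $2r$. Put $\Omega=I-\theta A$ with $\theta=(1-\kappa^{-1/2})/d$. All terms in the Neumann series for (2) are nonnegative. Thus $\beta_l\ge\theta^r$ if $l$ is observed and joined to $j$ by a path of length $r$ with missing interior. The expected number of such $l$ is $(1-q)d\{q(d-1)\}^{r-1}$, which exceeds $k+1$ for some $r=O(\log k)$. Then $\mathcal E_k\ge\theta^{2r}/\kappa$ by (3). $\square$

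### 3.3 High-Dimensionality and the Lasso

**Corollary 3.1.** *Let $q\in(0,1)$, $\kappa>1$, $\varepsilon>0$, and let $d$ be sufficiently large. There are $c,C>0$ such that the following hold for $n,p\ge2$.*

*(a) If $p\ge n^C$, there is $\Omega\in\mathcal P(d,\kappa)$ of dimension $p$ such that*
$$
\mathcal E(b)\ge c\,n^{-(2\gamma+\varepsilon)/\log d}
$$
*for every rule whose vectors each have at most $n$ nonzero entries or $\ell_1$-norm at most $\sqrt n$.*

*(b) If $n\ge\log p$, there is a rule computed from $n$ incomplete samples and from $(q,d,\kappa)$ whose expected excess risk is at most $C\log p/n$ for all $\Omega\in\mathcal P(d,\kappa)$ of dimension $p$.*

**Proof.** (a) Put $a=(2\gamma+\varepsilon/2)/\log d$. For large $d$ we have $a<1$ and $a/(1-a)\le(2\gamma+\varepsilon)/\log d$. Apply Theorem 3.2(b) with $\varepsilon/2$ and $k=\lceil(C_1n)^{1/(1-a)}\rceil$, where $C_1\ge1$. Keeping the $k$ largest entries of $b^{j,o}$ changes it by at most $n/k\le k^{-a}/C_1$ in squared norm. Therefore
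$$
ck^{-a}\le\mathcal E_k\le2\mathcal E(b)+2\kappa k^{-a}/C_1,
$$
and the claim follows for large $C_1$.

(b) This is a standard plug-in argument; compare Loh and Wainwright (2012). Let $\hat\Sigma_{jl}$ be the sample mean of $X_jX_l\mathbf 1\{j,l\in o\}/\mathrm P(j,l\in o)$. Bernstein's inequality gives $\mathbb E\|\hat\Sigma-\Sigma\|_{\max}^2\le C\log p/n$. Choose $\hat\Omega\in\mathcal P(d,\kappa)$ to minimize $\|\hat\Omega^{-1}-\hat\Sigma\|_{\max}$. The matrix
$$
\hat\Omega-\Omega=\hat\Omega(\Sigma-\hat\Omega^{-1})\Omega
$$
has at most $2d+1$ nonzero entries per row, each bounded by $2(d+1)\kappa\|\hat\Sigma-\Sigma\|_{\max}$. This bounds its operator norm. The map (2) is Lipschitz in operator norm on $\mathcal P(\kappa)$, uniformly over patterns. Insert $\hat\Omega$ into (2) and use (3). $\square$

**Remark 3.1.** The regression step of MissPALasso is based on the objective
$$
-\mathcal T_{j,o}b+b^T\mathcal T_{o,o}b/2+\lambda\|b\|_1,
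$$
where $\mathcal T$ is a positive semidefinite estimate of the complete-data Gram matrix. The first two terms add up to at least $-\mathcal T_{jj}/2$. So any $b$ that does at least as well as $0$ has $\|b\|_1\le\mathcal T_{jj}/(2\lambda)$. Part (a) therefore applies whenever $\lambda\ge\max_j\mathcal T_{jj}/(2\sqrt n)$, no matter how $\mathcal T$ is obtained from the training data. For standardized variables this includes the usual level $\lambda\asymp\sqrt{n\log p}$ when $p$ is large.

### 3.4 Models without a Bound on the Condition Number

**Theorem 3.3.** *Let $q\in(0,1)$ and $\varepsilon>0$. There are $d$ and $c>0$ such that, for every sufficiently large $p$, some positive definite $p\times p$ correlation matrix has an inverse of degree at most $d$ and satisfies*
$$
\mathcal R_*\le\varepsilon,\qquad \mathcal R_k\ge1-q-\varepsilon\quad\text{for all }k\le cp.
$$

With 5% missing values, the conditional mean can thus have NRMSE below $0.01$ while every rule with at most $cp$ predictors has NRMSE above $0.97$. Yet each variable has at most $d$ nonzero coefficients when all others are observed. The proof is in Appendix B.

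## 4 Theory

### 4.1 Regression as a Product of Two Reflections

A *reflection* is a symmetric orthogonal matrix. Both parts of Theorem 3.1 rest on the following change of variables, which we borrow from the numerical treatment of two-phase composites (Eyre and Milton, 1999).

**Proposition 4.1.** *Suppose $\Omega=V^T\Lambda V$, where $V^TV=I$ and $\Lambda$ is symmetric with eigenvalues in $\{\kappa^{-1/2},\kappa^{1/2}\}$. Let $D$ be the coordinate projection onto $m$, and let $j\in m$. Then*
$$
J=\rho^{-1}(I-\Lambda)(I+\Lambda)^{-1},\qquad R=2VDV^T-I
$$
*are reflections, and the unique solution of*
$$
x=\rho RJx+2Ve_j \tag{4}
$$
*satisfies $e_j-\beta=V^T(x-\rho Jx)/2$.*

**Proof.** The eigenvalues of $J$ are $\pm1$, and $VDV^T$ is an orthogonal projection. Uniqueness follows from $\rho<1$. Extend $g=\Omega_{m,m}^{-1}e_j$ by zeros, so that $\Omega g=e_j-\beta$. Put $f=Vg$ and $h=\Lambda f$. Then $V^Th=e_j-\beta$, $Rf=f$ and $Rh=2Ve_j-h$. The vector $x=f+h$ satisfies $\rho Jx=f-h$. Applying $R$ gives (4), and $h=(x-\rho Jx)/2$. $\square$

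### 4.2 The Upper Bounds

We use exponential weights as in Combes and Thomas (1973). The weights act on a space of random vectors, as in the augmented space method of Mookerjee (1973). The key is to count a vector as far from $j$ if it is supported far away *or* depends on distant parts of the pattern.

**Proof of Theorem 3.1(a).** We may assume that the graph is connected. With respect to the layers $\mathcal L_r=\{l:\operatorname{dist}(j,l)=r\}$, the matrix $\Omega$ is block tridiagonal.

*Step 1: factorization.* Let $A=(\Omega-\kappa^{-1/2}I)/(\kappa^{1/2}-\kappa^{-1/2})$. Both $A$ and $I-A$ are positive semidefinite and block tridiagonal. Block Cholesky factorization, with a limit in the singular case, gives $A=H_1^TH_1$ and $I-A=H_2^TH_2$, where block row $r$ of each factor is supported on $\mathcal L_r\cup\mathcal L_{r+1}$. Proposition 4.1 applies with
$$
V=\begin{pmatrix}H_1\\H_2\end{pmatrix},\qquad\Lambda=\operatorname{diag}(\kappa^{1/2}I,\kappa^{-1/2}I).
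$$

Say that block rows $r$ of $H_1$ and $H_2$ form *level* $r$. Let $Q_r$ be the coordinate projection onto levels $0,\dots,r$, with $Q_{-1}=0$. The columns $V_r$ of $V$ indexed by $\mathcal L_r$ are supported on levels $r-1$ and $r$. Since $V_r^TV_{r+1}=0$ and these two matrices share only level $r$, the spaces
$$
K_r=\operatorname{range}(Q_{r-1}V_r)\oplus\operatorname{range}((I-Q_{r-1})V_r)
$$
are mutually orthogonal. Each is invariant under every $Q_t$.

*Step 2: crossing one layer.* Consider the Hilbert space of $\mathbb R^{2p}$-valued functions of the pattern, with norm $\|u\|_*^2=\mathbb E_j\|u\|^2$. Let $\mathcal M_r$ be generated by the missingness indicators in $\mathcal L_0,\dots,\mathcal L_r$, and define
$$
\Pi_ru=Q_r\,\mathbb E_j[u\mid\mathcal M_r],\qquad \Pi_{-1}=0.
$$
These orthogonal projections increase to the identity and commute with $J$.

Write $R=2\sum_rP_r-I$, where $P_r=V_rD_rV_r^T$ and $D_r$ is the restriction of $D$ to $\mathcal L_r$. The projection $P_r$ commutes with $\Pi_t$ for $t\neq r-1$. Indeed, for $t\ge r$ the matrix $D_r$ is $\mathcal M_t$-measurable and $Q_tV_r=V_r$. For $t\le r-2$ both products vanish.

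For $r\ge1$ put $T_r=(I-\Pi_{r-1})P_r\Pi_{r-1}$ and $S=Q_{r-1}V_rV_r^TQ_{r-1}$, so that $0\preceq S\preceq I$. If $u=\Pi_{r-1}u$, then $u$ is independent of $D_r$. Hence $\|P_ru\|_*^2=q\,\mathbb E_j[u^TSu]$ and $\Pi_{r-1}P_ru=qSu$. By Pythagoras,
$$
\|T_ru\|_*^2=\mathbb E_j\big[u^T(qS-q^2S^2)u\big]\le q_*(1-q_*)\|u\|_*^2.
$$
Thus $\|T_r-T_r^*\|=\|T_r\|\le\tau/2$.

*Step 3: weights.* For $0\le\theta<\gamma$ let
$$
W=\sum_{r\ge0}e^{\theta r}(\Pi_r-\Pi_{r-1})=\prod_{t\ge0}\{\Pi_t+e^\theta(I-\Pi_t)\},\qquad Z=WRW^{-1}.
$$
By Step 2, $P_0$ commutes with $W$, and for $r\geq1$,
$$
WP_rW^{-1}=P_r+(e^\theta-1)T_r+(e^{-\theta}-1)T_r^*.
$$
Therefore $Z-Z^*=4\sinh\theta\sum_r(T_r-T_r^*)$. The $r$th summand acts within the $K_r$-valued functions and vanishes on their orthogonal complement. It follows that $\|Z-Z^*\|\le2\tau\sinh\theta$.

Since $Z^2=I$,
$$
(Z-Z^*)^*(Z-Z^*)=Z^*Z+(Z^*Z)^{-1}-2I.
$$
Hence $\|Z\|-\|Z\|^{-1}\le2\tau\sinh\theta$, that is,
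$$
\|Z\|\le e^{\eta(\theta)},\qquad\eta(\theta)=\operatorname{arsinh}(\tau\sinh\theta).
$$
We have $\eta(\gamma)=\gamma_0$ and $\eta'\ge\tau$, so $\rho\|Z\|\le e^{-\tau(\gamma-\theta)}$.

*Step 4: conclusion.* As $WVe_j=Ve_j$, equation (4) gives $Wx=\rho ZJWx+2Ve_j$. Thus $h=(x-\rho Jx)/2$ satisfies
$$
\|Wh\|_*\le\|Wx\|_*\le\frac{2}{1-e^{-\tau(\gamma-\theta)}}.
$$
For $\operatorname{dist}(j,l)>r$ we have $\beta_l=-(Ve_l)^Th$. These columns $Ve_l$ are orthonormal and supported on levels at least $r$. Consequently
$$
\mathbb E_j\sum_{\operatorname{dist}(j,l)>r}\beta_l^2
\le\|(I-Q_{r-1})h\|_*^2\le\|(I-\Pi_{r-1})h\|_*^2
\le\frac{4e^{-2\theta r}}{(1-e^{-\tau(\gamma-\theta)})^2}.
$$
Take $\theta=\gamma(1-1/r)$. $\square$

**Proof of Theorem 3.2(a).** If $k<d^2$, use $\mathcal E_k\le1$. Otherwise let $r=\lfloor\log k/\log d\rfloor-1$. At most $d^{r+1}\le k$ variables lie within distance $r$ of $j$. Keep their coefficients and apply Theorem 3.1(a) and (3). $\square$

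### 4.3 The Lower Bounds

We need models in which the coefficients decay at nearly the slowest possible rate and are spread over nearly as many variables as the degree permits. They are constructed in Appendix A.

**Proposition 4.2.** *Let $\gamma'>\gamma$. There are a power of two $L$ and constants $c,C>0$, depending only on $(q,\kappa,\gamma')$, with the following property. For every power of two $N\ge L$ and every $r\ge1$ there is $\Omega\in\mathcal P(L^2N,\kappa)$, of dimension at most $N^{Cr}$, such that for every $j$, with probability at least $2^{-L}$ given $j\in m$,*
$$
\sum_{l\notin U:\ \operatorname{dist}(j,l)\ge r}\beta_l^2\ge ce^{-2\gamma'r}
\qquad\text{for all sets $U$ with }|U|\le\Big(\frac{N}{C\log N}\Big)^r. \tag{5}
$$

**Proof of Theorems 3.1(b) and 3.2(b).** For the first, take $N=L$ and $U=\emptyset$, and replace $r$ by $r+1$.

For the second, take $\gamma'=\gamma+\varepsilon/4$ and let $N$ be the largest power of two not exceeding $d/L^2$. Put $B=N/(C\log N)$ and $r=\lceil\log k/\log B\rceil$. By (3) and (5),
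$$
\mathcal E_k\ge\kappa^{-1}2^{-L}c\,e^{-2\gamma'}k^{-2\gamma'/\log B}.
$$
Since $\log B/\log d\to1$, this is the claimed bound for large $d$. The dimension is at most $k^{C'}$, with $C'$ independent of $k$. For larger $p$, take as many independent copies as fit and fill up with independent standard normal variables. This costs at most a factor of two in the bound. $\square$

## 5 Discussion and Extensions

Under independent missingness, the worst-case price of sparse imputation is governed by the constant $\gamma(q,\kappa)$ and by the degree of the graph. This price is approximation error, so it cannot be removed by better optimization or by a better estimate of the sufficient statistic. On the models of Corollary 3.1, one does better by estimating the sparse inverse covariance matrix and accepting dense regressions.

Our bounds are worst-case statements and do not conflict with the experiments of Städler et al. (2014). For fitted regressions they concern a new sample, so they do not cover coefficients that depend on the values in the row being imputed. The estimator in Corollary 3.1(b) is not MissGLasso, and we make no claim about the rate of that algorithm.

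Two questions remain open. The exponents in Theorem 3.2 match only as $d\to\infty$, and the exact exponent for fixed $d$ with $q(d-1)>1$ is unknown. We also do not know whether the constant $1-q$ in Theorem 3.3 can be increased.

## Appendix A: Proof of Proposition 4.2

We solve (4) on a tree by a recursion from the leaves, a device familiar from Abou-Chacra, Anderson and Thouless (1973). The parameters are tuned so that each generation passes on nearly a fraction $e^{-2\gamma}$ of the squared norm. Put $s=\sqrt\rho$. We first fix a small $\epsilon>0$ and then a large $L$. Constants in $O(\cdot)$ depend only on $q$ and $\kappa$.

**Step 1: parameters.** Let $c_1=2q_*-1$, $c_2=-c_1/\cosh\gamma_0$ and
$$
F_i(\phi)=\frac{s(c_i+s\phi)}{1+c_is\phi},\qquad F_i'(\phi)=\frac{s^2(1-c_i^2)}{(1+c_is\phi)^2},\qquad i=1,2.
$$
Both maps send $[-1,1]$ into $(-s,s)$. Hence $F_1\circ F_2$ has a fixed point $\bar\phi_1\in(-s,s)$ with derivative $\mu\in(0,1]$. Put
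$$
\bar\phi_2=F_2(\bar\phi_1),\qquad t_1=F_1'(\bar\phi_2),\qquad t_2=F_2'(\bar\phi_1),
$$
so that $\mu=t_1t_2$.

The map $F_i$ is the Möbius transformation with matrix $\left(\begin{smallmatrix}s^2&sc_i\\sc_i&1\end{smallmatrix}\right)$. The derivative at a fixed point of a Möbius transformation satisfies $\mu+\mu^{-1}+2=\operatorname{tr}^2/\det$. For the product of our two matrices, using $1-c_1^2=\tau^2$, this equals
$$
\frac{4(\cosh\gamma_0+c_1c_2)^2}{(1-c_1^2)(1-c_2^2)}
=\frac{4(\cosh^2\gamma_0-c_1^2)}{1-c_1^2}=4\cosh^2\gamma.
$$
Therefore
$$
t_1t_2=e^{-2\gamma}. \tag{6}
$$

**Step 2: flat reflections.** For a power of two $\nu$, let $H_\nu$ be an orthogonal matrix with entries $\pm\nu^{-1/2}$, and put $\delta_\nu=(6\log\nu/\nu)^{1/2}$. Call a $\nu\times\nu$ reflection $S$ *$c$-flat* if all entries of $S-cI$ are bounded by $\delta_\nu$ in absolute value. If $\xi$ consists of independent signs with mean $c$, Hoeffding's inequality and a union bound show that $H_\nu\operatorname{diag}(\xi)H_\nu^T$ is $c$-flat with probability at least $1-2/\nu$. Fix a $c_2$-flat reflection $J_0$ of size $N$.

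Select each column of $H_L$ independently with probability $q_*/q$. Let $V_0$ consist of the selected columns, and regard each of them as a variable which is missing with probability $q$. Call a pattern $D_0$ on these variables *regular* if

- $2V_0D_0V_0^T-I$ is $c_1$-flat, and
- at least $(1-q)L/4$ of the variables are observed.

A column is selected and missing with probability $q_*$. It is selected and observed with probability at least $(1-q)/2$. So regularity fails with a probability $\pi_L$ that tends to $0$ as $L\to\infty$. Fix a selection $V_0$ for which the conditional failure probability is at most $\pi_L$.

**Step 3: the model.** For $N,g\ge3$ there is an $N$-regular graph with girth at least $g$ and at most $4N^g$ vertices (Erdős and Sachs, 1963). Take $g=4h+1$, where $h>r$ will be a constant multiple of $r$. Form the bipartite double cover and split each left vertex into $N/L$ vertices of degree $L$. Neither operation decreases the girth. We call the left vertices *blocks* (type 1) and the right vertices *nodes* (type 2).

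Each block carries one variable for each column of $V_0$. Let $V$ be the direct sum of copies of $V_0$, each mapping the variables of a block to its $L$ edges. Let $J$ act by $J_0$ on the $N$ edges of each node. Define
$$
\Omega=V^T(I-\rho J)(I+\rho J)^{-1}V.
$$
Two variables can be adjacent only if their blocks share a node. Thus $\Omega\in\mathcal P(L^2N,\kappa)$, and its dimension is at most $4N^{4h+2}$.

By Proposition 4.1, with $y=sJx$,
$$
x=sRy+2Ve_j,\qquad y=sJx,\qquad \beta_l=s(Ve_l)^Ty\quad(l\in o). \tag{7}
$$
The last identity uses $RVe_l=-Ve_l$ for $l\in o$. We think of $x_e$ as the value sent along the edge $e$ by its block, and of $y_e$ as the value sent by its node.

**Step 4: reduction to a tree.** Root the graph at the block containing $j$. The ball of radius $2h$ is a tree, and blocks at depth $2t$ form generation $t$. Keep only this tree, and replace the reflection at each leaf by the scalar $\bar\phi_1/s\in(-1,1)$. Let $\tilde x,\tilde y$ solve the first two equations of (7) on the tree. The Neumann series for $x$ and $\tilde x$ agree in their first $h$ terms, so
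$$
\|y-\tilde y\|\le4\rho^h/(1-\rho). \tag{8}
$$
For observed variables in generations below $h$, put $\tilde\beta_l=s(Ve_l)^T\tilde y$.

Let $A_v$ be the value that a non-root vertex $v$ receives from its parent. We claim that $v$ sends back $\phi_vA_v$, where $|\phi_v|\le s$ and $\phi_v$ depends only on the subtree at $v$. At a leaf, $\phi_v=\bar\phi_1$. At any other non-root vertex, let $S$ be its reflection. Index the parent edge by $0$ and the other edges by the children $u$. Let $\Phi$ be diagonal with entries $0$ and $(\phi_u)_u$. By induction, the values sent by $v$ form the vector $A_vz$, where
$$
z=sS(e_0+\Phi z). \tag{9}
$$
Thus $\phi_v=z_0$ and $A_u=z_uA_v$. From $\|z\|^2=s^2(1+\|\Phi z\|^2)$ we get $|z_0|\le s$, which proves the claim.

**Step 5: good vertices.** Declare all leaves *good*. Any other non-root vertex is good if
$$
\sum_{u\text{ not good}}S_{u0}^2\le\epsilon^4
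$$
and, in the case of a block, its pattern is regular. Put $K=4/(1-s)^2$. Choose $L\geq4$ so large that
$$
\pi_L+\delta_L^2/\epsilon^8\le\epsilon^4/2,\qquad\delta_L\le\epsilon^2,\qquad K\delta_L^2\le1.
$$
Note that $\delta_N\le\delta_L$.

Each non-root vertex fails to be good with probability at most $\epsilon^4/2$. Indeed, its children are good independently of each other and of its own pattern. Given a flat $S$, the displayed sum has mean at most $\epsilon^4/2$ by induction, and variance at most $\sum_uS_{u0}^4/4\le\delta_L^2/4$. Chebyshev's inequality completes the induction.

**Step 6: stability.** We show by induction from the leaves that a good vertex $v$ of type $i$ satisfies
$$
|\phi_v-\bar\phi_i|\le\epsilon\sqrt{t_i}. \tag{10}
$$
This is clear at the leaves. Otherwise write $a=S_{00}=c_i+O(\epsilon^2)$ and $\psi=\bar\phi_{3-i}$. Let $\bar\Phi$ and $\bar z$ be the matrix and the solution in (9) when every $\phi_u$ is replaced by $\psi$. Using $S^2=I$, one obtains
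$$
\bar z_0=\frac{s(a+s\psi)}{1+as\psi},\qquad \bar z_u=\frac{sS_{u0}}{1+as\psi}. \tag{11}
$$
In particular, $\bar z_0=\bar\phi_i+O(\epsilon^2)$ and $\sum_u\bar z_u^2=t_i+O(\epsilon^2)$.

Put $\Delta=(\Phi-\bar\Phi)\bar z$. Apply (10) to the good children and the definition of goodness to the others. By (6),
$$
\|\Delta\|\le\epsilon e^{-\gamma}+O(\epsilon^2).
$$
Since $z-\bar z=sS\{\Phi(z-\bar z)+\Delta\}$, it follows that
$$
\|z-\bar z\|=O(\epsilon),\qquad\|\Phi z-\bar\Phi\bar z\|=O(\epsilon). \tag{12}
$$

We also have $(S/s-\Phi)z=e_0=(S/s-\bar\Phi)\bar z$. Both matrices are symmetric, so $z_0-\bar z_0=z^T\Delta$. As $\Delta_0=0$,
$$
|\phi_v-\bar\phi_i|\le\{\sqrt{t_i}+O(\epsilon)\}\|\Delta\|+O(\epsilon^2)\le e^{-\gamma}\epsilon\sqrt{t_i}+O(\epsilon^2).
$$
For small $\epsilon$ this proves (10).

**Step 7: transmission and coefficients.** Let $v$ be good, of type $i$ and not a leaf. *Retain* a child $u$ if it is good and $|z_u|\le2|\bar z_u|$. A child violating the latter condition has $|z_u|\le2|z_u-\bar z_u|$. So by (11) and (12), the discarded children contribute $O(\epsilon^2)$ to $\sum_uz_u^2$, and
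$$
\sum_{u\text{ retained}}z_u^2\ge t_i-O(\epsilon). \tag{13}
$$
By flatness, a retained child has $z_u^2\le K\delta_N^2$ if $v$ is a node, and $z_u^2\le K\delta_L^2\le1$ if $v$ is a block.

Suppose now that $v$ is a block. On its edges, $\tilde y=A_v(e_0+\Phi z)$. The column $w$ of $V_0$ belonging to an observed variable satisfies $Sw=-w$ and $w_0^2=1/L$. By (11),
$$
w^T(e_0+\bar\Phi\bar z)=w_0\,\frac{1-s\psi}{1+as\psi}.
$$
The fraction is at least $(1-s)/2$. There are at least $(1-q)L/4$ such columns, and they are orthonormal. By (12), for small $\epsilon$,
$$
c_0A_v^2\le\sum_{l\text{ observed in }v}\tilde\beta_l^2\le C_0A_v^2, \tag{14}
$$
where $c_0,C_0>0$ depend only on $q$ and $\kappa$.

**Step 8: conclusion.** With probability at least $2^{-L}$, all children of the root are good. We work on this event. The vector $z$ of values sent by the root solves $z=sS\Phi z+2Ve_j$, where $S$ is the reflection at the root and $\Phi=\operatorname{diag}(\phi_u)$. Hence $1\le\|z\|^2\le K$.

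Let $\mathcal G$ be the set of blocks in generation $r$ that are reached from a child of the root through retained children. Each such path takes $r$ steps from a node and $r-1$ steps from a block. Choose $\epsilon$ so small that the two lower bounds in (13) are positive and have product at least $e^{-2\gamma'}$. This is possible by (6). Then, with $c'>0$ independent of $r$ and $N$,
$$
\sum_{v\in\mathcal G}A_v^2\ge c'e^{-2\gamma'r},\qquad
\max_{v\in\mathcal G}A_v^2\le K\Big(\frac{6K\log N}{N}\Big)^r.
$$

By (14), the coefficients $\tilde\beta_l$ in these blocks have sum of squares at least $c_0c'e^{-2\gamma'r}$. For large $C$, deleting at most $\{N/(C\log N)\}^r$ of them removes at most half of this bound. All these variables have distance at least $r$ from $j$. Finally, take $h$ to be a constant multiple of $r$ so large that the error (8) is at most $\tfrac12(c_0c'/2)^{1/2}e^{-\gamma'r}$. The triangle inequality gives (5). $\square$

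## Appendix B: Proof of Theorem 3.3

We concentrate the distribution near a real linear code with sparse checks. As for expander codes (Sipser and Spielman, 1996), expansion makes most erasures recoverable. We then give slightly more than a fraction $q$ of the variables a very large variance. A useful predictor must cancel these variables, and it needs many terms to do so. Nearly singular models were used for a different purpose, to obstruct graph selection, by Kelner et al. (2020).

**The model.** Fix $0<\delta<\min(q^2,1-q)/5$. Put $k=\lfloor\delta p\rfloor$ and $M=\lceil qp\rceil+2k$. Split the variables into a set $Y$ of size $M+2k$ and its complement $Z$.

Take a bipartite graph between $M$ *checks* and the $p$ variables, with degrees at most $\Delta=\Delta(\delta)$, such that

$$\text{any $k$ checks and any $k$ variables are joined by at least one edge.} \tag{15}$$

Such a graph exists. The union of $\Delta$ random perfect matchings between two sets of size $p$ violates (15) with probability at most $4^pe^{-\Delta k^2/p}<1$, and we may then delete $p-M$ checks.

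Let $A$ be an $M\times p$ matrix with algebraically independent entries on the edges and zeros elsewhere. For $t,u>0$ define $\Omega$ by
$$
v^T\Omega v=t^{-1}\|v_Y\|^2+\|v_Z\|^2+u\|Av\|^2.
$$
Its degree is at most $\Delta^2$. Standardizing the variables changes neither the graph nor the risks. We will use the identity
$$
\operatorname{Var}(X_j\mid X_S)=\max\Big\{\frac{v_j^2}{v^T\Omega v}:v\ne0,\ v_S=0\Big\},\qquad j\notin S. \tag{16}
$$

Call a pattern *typical* if $|m|\le qp+k$ and $|m\cap Y|\ge3k$. This has probability $1-o(1)$ as $p\to\infty$.

**A rank property.** Let $B$ be a submatrix of $A$ or of $A^T$, and let $a\ne0$ satisfy $a^TB=0$. Then

$$\text{the rows in $\operatorname{supp}a$ meet fewer than $|\operatorname{supp}a|$ columns of $B$.} \tag{17}$$

Here a row meets a column if their common entry is nonzero. To prove (17), recall that by algebraic independence, a set of rows is linearly independent exactly when it can be matched to distinct columns (Edmonds, 1967). By Hall's theorem, a minimal dependent set of $\ell$ rows meets at most $\ell-1$ columns. It has rank $\ell-1$, so it spans the coordinate vectors of these columns. Every row in $\operatorname{supp}a$ belongs to a minimal dependent subset of $\operatorname{supp}a$. Hence the number of columns met equals the rank of these rows, which is less than $|\operatorname{supp}a|$.

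**Sparse rules fail.** Fix a typical pattern. For $S\subset o$ with $|S|\le k$, define
$$
\mathcal A_S=\{a\in\mathbb R^M:(a^TA)_{Y\setminus S}=0\}\ \subset\ \mathcal A=\{a\in\mathbb R^M:(a^TA)_{Y\cap m}=0\}.
$$
By (15), any $k$ checks meet more than $M$ variables of $Y\setminus S$. So by (17), every vector in $\mathcal A_S$ has fewer than $k$ nonzero entries.

Likewise, any $k$ checks meet more than $2k$ variables of $Y\cap m$. So no vector in $\mathcal A$ has between $k$ and $2k$ nonzero entries. The vectors in $\mathcal A$ with fewer than $k$ nonzero entries therefore form a linear space. A generic element of a linear space is supported on the union of all supports. Thus there is one set $\mathcal B$ of fewer than $k$ checks that supports $\mathcal A_S$ for every $S$.

Let $\Pi$ be the orthogonal projection onto
$$
\{z\in\mathbb R^p:\operatorname{supp}z\subset Z\cap m,\ (Az)_{\mathcal B}=0\}.
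$$
Its trace is at least $|Z\cap m|-k$. Take $j\in Z\cap m$ with $\Pi_{jj}>0$, and put $z=\Pi e_j$. Since $Az$ is orthogonal to $\mathcal A_S$, there is $y$ supported on $Y\setminus S$ with $A(y+z)=0$. Inserting $v=y+z$ into (16) gives, for every $u$,
$$
\operatorname{Var}(X_j\mid X_S)\ge\frac{\Pi_{jj}^2}{\Pi_{jj}+\|y\|^2/t}.
$$

There are finitely many triples $(m,S,j)$. We can therefore fix $t$ so large that the right side is always at least $\Pi_{jj}-1/p$. By (16), $\Sigma_{jj}\le1$ for $j\in Z$. Summing over $j$ and averaging over patterns yields
$$
\mathcal R_k=\frac1{qp}\,\mathbb E\sum_{j\in m}\ \min_{S\subset o,\,|S|\le k}\frac{\operatorname{Var}(X_j\mid X_S)}{\Sigma_{jj}}
\ge\frac{q|Z|-k-1}{qp}-o(1)\ge1-q-4\delta-\frac\delta q-o(1).
$$

**The conditional mean succeeds.** Keep $t$ fixed and let $u\to\infty$. By compactness of the unit sphere, the maximum in (16) tends to the maximum over $v\in\ker A$, read as $0$ if there is no admissible $v$.

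For a typical pattern, any $k$ variables meet more than $M-k\ge|m|$ checks. By (17), every vector of $\ker A$ supported on $m$ has fewer than $k$ nonzero entries. The union of these supports then also has size less than $k$. So $\operatorname{Var}(X_j\mid X_o)\to0$ for all but at most $k$ indices $j\in m$.

Next, $\Sigma_{jj}$ has a positive limit unless $e_j$ lies in the row space of $A$. Suppose that this exception occurred for all $j$ in a set $S$ of size $k$. The vectors $a$ with $\operatorname{supp}(a^TA)\subset S$ would form a space of dimension at least $k$, so one of them would have at least $k$ nonzero entries. By (15), its rows would meet more than $p-2k\ge M$ columns outside $S$, contradicting (17).

Hence, for large $u$ and every typical pattern,
$$
\sum_{j\in m}\operatorname{Var}(X_j\mid X_o)/\Sigma_{jj}\le2k+1.
$$
This gives $\mathcal R_*\le2\delta/q+o(1)$. Choosing $\delta$ small and setting $c=\delta$ and $d=\Delta^2$ completes the proof. $\square$
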